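\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\rank}{rank}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Sequential Linear Contracts on Matroids:\\ A Short Proof of the Exact Equivalence with Unreliability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sequential Linear Contracts and Matroid Unreliability}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear contracts for an agent who probes the elements of a matroid one at a time and returns an independent set. Pashkovich, Skitsko and Xing stated that finding an optimal linear contract is equivalent to the matroid unreliability problem, up to adding parallel elements, both exactly and approximately. We give a short self-contained proof of the exact equivalence, with no parallel elements. The reduction from unreliability uses only the values $0$ and $1$ and a single element of nonzero cost. The reduction to unreliability also preserves approximation. The remaining statement, an approximation-preserving reduction from unreliability, is false in the independence oracle model in which it was made, for every fixed approximation factor above one. Indeed, we show that the contract problem has an FPRAS on all matroids, while approximating unreliability within a constant factor requires superpolynomially many independence queries.
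\end{abstract}

\section{Introduction}

Suppose that a company, the principal, hires a consultant, the agent, to choose sites for new facilities. The value of a site becomes known only after a costly inspection, and only certain combinations of sites are feasible. The consultant inspects sites one after another, stops at will, and recommends a feasible set of inspected sites. The company does not see the inspections, so it motivates the consultant with a share of the value of the recommended set. Which share should it offer?

Pashkovich, Skitsko and Xing~\cite{PSX} studied this question when the feasible sets form a matroid. Their main result ties it to a counting problem: computing the probability that a random set fails to span a given element. We give a simpler proof of the exact equivalence of the two problems, and determine which direction of it survives under approximation.

\subsection{Sequential Model Description}

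We use the model of~\cite{PSX}.

\subsubsection*{Input.}
A matroid $\mathcal M=(E,\mathcal I)$ on $E=\{1,\ldots,n\}$ is given by an independence oracle. Each element $i$ has a probing cost $c_i\geq 0$ and a random value $X_i$, which equals $v_{i,k}\geq 0$ with probability $p_{i,k}>0$. Here $k$ ranges over at most $m$ outcomes; outcomes of probability zero are discarded. The values are independent. Costs and distributions are known to both parties, and all numbers are rationals written in binary.

\subsubsection*{Strategies and Utilities.}
A strategy $\pi$ of the agent probes elements adaptively, possibly using randomness. It ends with a probed set $S$ and returns an independent set $I\subseteq S$. Its expected reward and expected cost are
\[
R(\pi):=\Ex\Big[\sum_{i\in I}X_i\Big]\qquad\text{and}\qquad C(\pi):=\Ex\Big[\sum_{i\in S}c_i\Big]\,.
\]
A \emph{linear contract} $\alpha\in[0,1]$ pays the agent an $\alpha$ fraction of the reward. The agent's utility is
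\[
U_A(\alpha):=\max_\pi\,\big(\alpha R(\pi)-C(\pi)\big)\,.
\]
Ties are broken in favor of the principal. So the principal's utility is $U_P(\alpha):=(1-\alpha)R(\pi^*)$, where $\pi^*$ has the largest expected reward among the maximizers. Let $\OPT:=\max_{\alpha\in[0,1]}U_P(\alpha)$.

\subsection{Our Results}

The two problems are the following.

\begin{problem}[\textbf{OLCPM: Optimal Linear Contract Problem on Matroids}]
Given the input above, find a linear contract $\alpha$ with $U_P(\alpha)=\OPT$.
\end{problem}

\begin{problem}[\textbf{UPM: Unreliability Problem on Matroids}]
The input is a matroid $\mathcal M=(E,\mathcal I)$, a special element $e\in E$ and rational probabilities $p_i$, $i\neq e$. A random set $T\subseteq E\setminus\{e\}$ contains each $i$ independently with probability $p_i$. Compute $\rho:=\Pr[T\text{ does not span }e]$.
\end{problem}

A number \emph{approximates $x$ up to the factor $1+\psi$} if it lies in $[x/(1+\psi),\,x]$. To approximate OLCPM is to find a contract whose utility $U_P$ approximates $\OPT$. Two-sided errors are discussed in Remark~\ref{rem:two-sided}. All theorems below also hold for the version of OLCPM that asks for the number $\OPT$ instead of a contract. They are numbered to match the statements in~\cite{PSX}.

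\begin{theorem}\label{thm:to-upm}
OLCPM on a matroid $\mathcal M$ can be solved in polynomial time given an oracle for UPM on $\mathcal M$.
\end{theorem}

\begin{theorem}\label{thm:to-upm-approx}
For every $\psi>0$, OLCPM on a matroid $\mathcal M$ can be approximated up to the factor $1+\psi$ in polynomial time given an oracle that approximates UPM on $\mathcal M$ up to the factor $1+\psi$.
\end{theorem}

\begin{theorem}\label{thm:from-upm}
UPM on a matroid $\mathcal M$ can be solved in polynomial time given an oracle for OLCPM on the same matroid $\mathcal M$. The oracle is called only on instances in which all values lie in $\{0,1\}$ and exactly one element has nonzero cost.
\end{theorem}

These reductions are deterministic and make polynomially many calls, each of polynomial size. Theorem~\ref{thm:from-upm} is stronger than its counterpart in~\cite{PSX}, which needs an oracle for matroids obtained from $\mathcal M$ by adding parallel elements.

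Theorem~4 of~\cite{PSX} asserts that, for every $\psi>0$, an oracle approximating OLCPM on such matroids up to the factor $1+\psi$ allows one to approximate UPM up to the factor $(1+\psi)^2$ in polynomial time. We do not prove this statement, because it is false.

\begin{theorem}\label{thm:no-reduction}
Fix $\psi>0$ and $K\geq 1$. No polynomial time algorithm has the following guarantee, even if it is randomized and has to succeed only with probability $3/4$. Given a UPM instance on a matroid $\mathcal M$ accessed by an independence oracle, and given any oracle that approximates OLCPM up to the factor $1+\psi$ on matroids obtained from $\mathcal M$ by adding parallel elements, it outputs a number in $[\rho/K,\,K\rho]$.
\end{theorem}

The assertion does hold when $\psi$ is exponentially small in the input size, see Remark~\ref{rem:precision}. It fails for fixed $\psi$ because OLCPM has a fully polynomial randomized approximation scheme (FPRAS) in general, and not only in the two special cases of~\cite[Theorem~5]{PSX}.

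\begin{theorem}\label{thm:fpras}
There is a randomized algorithm that, given an OLCPM instance, $\psi>0$ and $\delta\in(0,1)$, approximates the instance up to the factor $1+\psi$ with probability at least $1-\delta$. Its running time, including independence queries, is polynomial in the input size, $1/\psi$ and $\log(1/\delta)$.
\end{theorem}

\subsection{Our Techniques}

We never construct the agent's best response. Its expected reward is the right derivative of $U_A$, and $U_A$ does not depend on how ties are broken. So in both reductions we write down $U_A$ and differentiate it. This replaces the cost perturbation argument in~\cite[Section~3]{PSX}.

The main simplification is in the reduction from UPM. As in~\cite{PSX}, we run a binary search using instances with two candidate contracts. The construction in~\cite{PSX} tries to make the reward from the elements other than $e$ negligible, by means of parallel copies, geometrically growing values and several small parameters. We compute this reward instead. We make these elements free to probe, with value $1$ if they lie in $T$ and value $0$ otherwise, so that their expected reward is $\Ex[\rank(T)]$. When elements are added one at a time, the increments of the expected rank are given by UPM instances that have already been solved.

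The proofs of Theorems~\ref{thm:to-upm}--\ref{thm:from-upm} end with Section~\ref{sec:reductions}. The only outside result they use is the correctness of the matroid greedy algorithm. Section~\ref{sec:approx} is needed only for Theorems~\ref{thm:no-reduction} and~\ref{thm:fpras}. There we show that additive estimates for UPM already give a multiplicative approximation for OLCPM.

\subsection{Related Work}

\subsubsection*{Sequential Contracts.}
Ezra, Feldman and Schlesinger~\cite{EFS} introduced sequential contracts. For independent values and a single returned outcome, they found an optimal linear contract by enumerating the crossing points of piecewise linear reservation values. The extension to matroids is due to~\cite{PSX}, as is the observation that the probability of accepting an element is the answer to a UPM instance. Our proof of Theorems~\ref{thm:to-upm} and~\ref{thm:to-upm-approx} keeps this outline. Our FPRAS is essentially the sampling algorithm of~\cite{PSX} with a different analysis.

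\subsubsection*{Pandora's Box.}
The agent faces a matroid version of Weitzman's search problem~\cite{Weitzman}. Its solution is due to Kleinberg, Waggoner and Weyl~\cite{KWW} and to Singla~\cite{Singla}. Lemma~\ref{lem:surrogate} and its proof are theirs, and are included for completeness.

\subsubsection*{Linear Contracts.}
D\"utting, Roughgarden and Talgam-Cohen~\cite{DRT} described best responses through an upper envelope of lines. Lemma~\ref{lem:envelope} is this standard description, which also appears in~\cite{EFS}. The bound on welfare used in Lemma~\ref{lem:weights} is also from~\cite{DRT}. Bounds of this kind underlie approximation schemes for non-sequential contracts~\cite{DEFK,DLL}.

\subsubsection*{Expected Rank and Oracle Lower Bounds.}
Gopalan, Nisan and Roughgarden~\cite{GNR} wrote two terminal reliability in terms of a difference of expected ranks, in order to prove hardness of computing expected welfare on graphic matroids. We use the same identity. Hiding one dependent set in a uniform matroid, as in Lemma~\ref{lem:upm-hard}, is a classical source of query lower bounds, see~\cite{JK}. It is also used, for another purpose, in the last section of~\cite{PSX}.

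\section{Grades, Surrogates and the Agent's Utility}

Recall the greedy algorithm for nonnegative weights on a matroid~\cite{Edmonds}. Repeatedly adding a heaviest element that preserves independence yields an independent set of maximum weight. If ties are broken by a fixed order, then an element is selected exactly when it is not spanned by the elements that precede it in the resulting order of decreasing weight.

We use the terminology of~\cite{Singla}, but truncate grades at zero. We write $x^+$ for $\max\{x,0\}$.

\begin{definition}
For a contract $\alpha$, the \emph{grade} and the \emph{surrogate} of $i\in E$ are
\[
\tau_i(\alpha):=\min\big\{t\geq 0\,:\,\Ex[(\alpha X_i-t)^+]\leq c_i\big\}\qquad\text{and}\qquad Y_i(\alpha):=\min\{\alpha X_i,\tau_i(\alpha)\}\,.
\]
\end{definition}

We omit $\alpha$ when it is clear. Note that $Y_i\geq 0$ and $\alpha X_i-Y_i=(\alpha X_i-\tau_i)^+$. Since $\Ex[(\alpha X_i-t)^+]$ is continuous in $t$,
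\begin{equation}\label{eq:grade}
\Ex[\alpha X_i-Y_i]\leq c_i\,,\quad\text{with equality if }\tau_i>0\,.
\end{equation}

\begin{lemma}[\cite{KWW,Singla}]\label{lem:surrogate}
For every contract $\alpha$ we have $U_A(\alpha)=\Ex\big[\max_{J\in\mathcal I}\sum_{i\in J}Y_i\big]$.
\end{lemma}

\begin{proof}
Under any strategy, the event $i\in S$ is independent of $X_i$, because $X_i$ is not seen before $i$ is probed. By~\eqref{eq:grade} and $I\subseteq S$,
\begin{equation}\label{eq:amortize}
c_i\Pr[i\in S]\;\geq\;\Ex\big[\ind_{i\in S}\,(\alpha X_i-Y_i)\big]\;\geq\;\Ex\big[\ind_{i\in I}\,(\alpha X_i-Y_i)\big]\,.
\end{equation}
Summing over $i$ gives $\alpha R(\pi)-C(\pi)\leq\Ex[\sum_{i\in I}Y_i]$. It remains to find a strategy for which~\eqref{eq:amortize} is tight and $I$ always has maximum $Y$-weight.

Let the \emph{key} of $i$ be $\tau_i$ before $i$ is probed and $Y_i$ afterwards. Start with $I=\varnothing$. Among the elements $i\notin I$ with a positive key and with $I\cup\{i\}\in\mathcal I$, take one of largest key, breaking ties by index. Probe it if it is unprobed, and add it to $I$ otherwise. Repeat until no such element is left.

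Only elements with $\tau_i>0$ are probed, so the first inequality in~\eqref{eq:amortize} is tight. If a probe reveals $\alpha X_i>Y_i$, then $Y_i=\tau_i$. In this case no key changes and $i$ is added in the next step, so the second inequality is tight. Finally, every key is at least the corresponding surrogate, with equality for an element being added. Hence each added element is $Y$-heaviest among those that can extend $I$, and at the end all elements that can extend $I$ have weight zero. By the correctness of the greedy algorithm, $I$ has maximum $Y$-weight.
\qed\end{proof}

\section{Reward of the Agent's Best Response}

The next lemma accounts for the agent's tie breaking. We write $f'$ for the \emph{right} derivative of a function $f$.

\begin{lemma}\label{lem:envelope}
The function $U_A$ is continuous, and $U_P(\alpha)=(1-\alpha)\,U_A'(\alpha)$ for every $\alpha\in[0,1)$.
\end{lemma}

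\begin{proof}
There are finitely many deterministic strategies. A randomized strategy is a mixture of these, and it is optimal for the agent only if it mixes optimal ones. So both $U_A$ and $U_P$ can be defined using deterministic strategies only. Thus $U_A$ is the maximum of finitely many affine functions $\alpha R(\pi)-C(\pi)$. Its right derivative at $\alpha$ is the largest slope among the functions attaining the maximum at $\alpha$, and this slope is $R(\pi^*)$.
\qed\end{proof}

\section{Critical Values}\label{sec:critical}

The event $\alpha X_i>t$ is either empty or of the form $X_i\geq v_{i,k}$. So $\Ex[(\alpha X_i-t)^+]$ is the maximum of $0$ and the numbers $\Ex[(\alpha X_i-t)\,\ind_{X_i\geq v_{i,k}}]$. Requiring each of these to be at most $c_i$ and solving for $t$, we get
\[
\tau_i(\alpha)=\max\big\{0,\ \max_k\ell_{i,k}(\alpha)\big\}\,,\qquad\text{where}\qquad
\ell_{i,k}(\alpha):=\alpha\,\Ex[X_i\mid X_i\geq v_{i,k}]-\frac{c_i}{\Pr[X_i\geq v_{i,k}]}\,.
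\]
Let $\mathcal L$ consist of the zero function and the functions $\alpha v_{i,k}$ and $\ell_{i,k}(\alpha)$ for all $i$ and $k$. These are at most $2nm+1$ affine functions of $\alpha$, all with nonnegative slope. The \emph{critical values}
\[
0=\gamma_0<\gamma_1<\cdots<\gamma_N=1
\]
are $0$, $1$ and the points of $(0,1)$ at which two distinct functions in $\mathcal L$ meet. We have $N=O(n^2m^2)$, and the critical values can be computed in polynomial time.

\begin{lemma}\label{lem:formula}
For each $h=0,\ldots,N-1$ one can compute in polynomial time numbers $s_{i,k}\geq 0$ and UPM instances on $\mathcal M$, whose answers we denote by $r_{i,k}$, such that
\begin{equation}\label{eq:formula}
U_P(\alpha)=(1-\alpha)\sum_{i,k}p_{i,k}\,s_{i,k}\,r_{i,k}\qquad\text{for all }\alpha\in[\gamma_h,\gamma_{h+1})\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_{i,k}(\alpha):=\min\{\alpha v_{i,k},\tau_i(\alpha)\}$ be the value of $Y_i(\alpha)$ when $X_i=v_{i,k}$. On the open interval $(\gamma_h,\gamma_{h+1})$ the order of the functions in $\mathcal L$ is fixed. So on this interval each $y_{i,k}$ coincides with one function in $\mathcal L$. Let $s_{i,k}$ be its slope.

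For $\alpha$ in this interval, run the greedy algorithm in decreasing lexicographic order of the pairs $(Y_j,j)$. Conditioned on $X_i=v_{i,k}$, each element $j\neq i$ precedes $i$ independently, with probability
\[
q_j:=\Pr\big[(Y_j(\alpha),j)>_{\mathrm{lex}}(y_{i,k}(\alpha),i)\big]\,.
\]
This probability is the same throughout the interval, again because the order of $\mathcal L$ is fixed. So the conditional probability that $i$ is selected is the answer $r_{i,k}$ to the UPM instance with special element $i$ and probabilities $q_j$. By Lemma~\ref{lem:surrogate},
\[
U_A(\alpha)=\sum_{i,k}p_{i,k}\,y_{i,k}(\alpha)\,r_{i,k}\,.
\]
By continuity, $U_A$ is affine on $[\gamma_h,\gamma_{h+1}]$ with slope $\sum_{i,k}p_{i,k}s_{i,k}r_{i,k}$. Now Lemma~\ref{lem:envelope} gives~\eqref{eq:formula}. To compute the slopes and the probabilities $q_j$, which are sums of input probabilities, it suffices to compare the functions in $\mathcal L$ at the midpoint of the interval.
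\qed\end{proof}

\section{Reductions between OLCPM and UPM}\label{sec:reductions}

\subsection{Reducing UPM to OLCPM}

This direction uses only Lemma~\ref{lem:envelope}. Consider a UPM instance with special element $e$, random set $T$ and answer $\rho$. Let $\mu:=\Ex[\rank(T)]$.

\begin{lemma}\label{lem:gadget}
For $\theta\in(0,1)$, consider the OLCPM instance on $\mathcal M$ with $X_e=1$ and $c_e=\theta$, and with $X_i=\ind_{i\in T}$ and $c_i=0$ for all $i\neq e$. In this instance,
\[
U_P(\alpha)=\begin{cases}(1-\alpha)\,\mu&\text{if }\alpha<\theta\,,\\ (1-\alpha)(\mu+\rho)&\text{if }\alpha\geq\theta\,.\end{cases}
\]
\end{lemma}

\begin{proof}
In every realization, the agent earns at most $\alpha\rank(T)$ without probing $e$, and at most $\alpha\rank(T\cup\{e\})-\theta$ when probing $e$. The agent can always earn the larger of these two amounts, by first learning $T$ for free. The larger amount is $\alpha\rank(T)$ if $T$ spans $e$, and $\alpha\rank(T)+(\alpha-\theta)^+$ otherwise. Hence $U_A(\alpha)=\alpha\mu+(\alpha-\theta)^+\rho$, and the claim follows from Lemma~\ref{lem:envelope}.
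\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:from-upm}]
Let $D$ be the product of the denominators of the probabilities $p_i$. The expectation of any integer-valued function of $T$ is a multiple of $1/D$. In particular, $\rho\in\{0,1/D,\ldots,1\}$.

First, we find $\rho$ assuming that $\mu$ is known. If $\mu=0$, then $T$ contains only loops with probability one, and so $\rho=\rank(\{e\})$. Suppose that $\mu>0$. Take a test value $\beta=(z+\frac12)/D$ with $z\in\{0,\ldots,D-1\}$, and call the oracle on the instance of Lemma~\ref{lem:gadget} with $\theta:=\beta/(\mu+\beta)$. The function $U_P$ is strictly decreasing on $[0,\theta)$ and on $[\theta,1]$, and
\begin{equation}\label{eq:candidates}
U_P(0)=\mu\,,\qquad U_P(\theta)=\mu\cdot\frac{\mu+\rho}{\mu+\beta}\,.
\end{equation}
As $\rho\neq\beta$, the optimal contract is unique: it is $\theta$ if $\rho>\beta$, and $0$ if $\rho<\beta$. Likewise, $\OPT>\mu$ if and only if $\rho>\beta$. So with either version of the oracle, binary search finds $\rho$ in $\lceil\log_2(D+1)\rceil$ calls.

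Now we remove the assumption. Number the elements so that $e=n$. For $j=1,\ldots,n$ let
\[
T_j:=T\cap\{1,\ldots,j-1\}\,,\qquad \mu_j:=\Ex[\rank(T_j)]\,,\qquad \rho_j:=\Pr[T_j\text{ does not span }j]\,.
\]
Then $\rho_j$ is the answer to the UPM instance on $\mathcal M$ with special element $j$, probabilities $p_i$ for $i<j$ and probabilities $0$ for $i>j$. So the first part computes $\rho_j$ from $\mu_j$. The rank grows from $T_j$ to $T_{j+1}$ exactly when $j\in T$ and $T_j$ does not span $j$, and these two events are independent. Therefore
\[
\mu_1=0\qquad\text{and}\qquad\mu_{j+1}=\mu_j+p_j\rho_j\quad\text{for }j<n\,.
\]
We compute $\rho_1,\mu_2,\rho_2,\ldots,\mu_n,\rho_n=\rho$ in this order, with at most $n\lceil\log_2(D+1)\rceil$ calls. All these numbers are multiples of $1/D$ in $[0,n]$, so every instance has polynomial size.
\qed\end{proof}

\begin{remark}\label{rem:precision}
Since $|\rho-\beta|\geq 1/(2D)$ and $\mu+1\leq n$, the two utilities in~\eqref{eq:candidates} differ by a factor of at least $1+1/(2nD)$. So if $\psi<1/(2nD)$, a contract that is optimal up to the factor $1+\psi$ is at least $\theta$ exactly when $\rho>\beta$. An approximate oracle of this precision therefore still yields $\rho$ exactly.
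\end{remark}

\subsection{Reducing OLCPM to UPM}

\begin{proof}[of Theorems~\ref{thm:to-upm} and~\ref{thm:to-upm-approx}]
Let $\psi\geq 0$, where $\psi=0$ corresponds to Theorem~\ref{thm:to-upm}. By~\eqref{eq:formula}, $U_P$ is nonincreasing on each interval $[\gamma_h,\gamma_{h+1})$. As $U_P(1)=0$, we get $\OPT=\max_{h<N}U_P(\gamma_h)$.

For each $h<N$, evaluate~\eqref{eq:formula} at $\alpha=\gamma_h$ with the oracle's answers in place of the numbers $r_{i,k}$, and call the result $u_h$. This takes at most $nmN$ calls in total. All coefficients in~\eqref{eq:formula} are nonnegative, so $U_P(\gamma_h)/(1+\psi)\leq u_h\leq U_P(\gamma_h)$. For an index $h$ maximizing $u_h$, it follows that
\[
\OPT/(1+\psi)\;\leq\;u_h\;\leq\;U_P(\gamma_h)\;\leq\;\OPT\,.
\]
We output the contract $\gamma_h$ and the number $u_h$.
\qed\end{proof}

\begin{remark}\label{rem:two-sided}
Suppose that the oracle's answers lie between $a$ and $b$ times the true values, where $0<a\leq 1\leq b$. Then the same algorithm outputs a number in $[a\,\OPT,\,b\,\OPT]$ and a contract of utility at least $(a/b)\,\OPT$.
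\end{remark}

\section{Approximating OLCPM and UPM}\label{sec:approx}

\subsection{An FPRAS for OLCPM}

Sampling estimates the numbers $r_{i,k}$ only up to an additive error. The next lemma shows that this suffices, because their coefficients in~\eqref{eq:formula} are at most polynomially larger than $\OPT$.

\begin{lemma}\label{lem:weights}
Let $h<N$, and let $s_{i,k}$ be the slopes from the proof of Lemma~\ref{lem:formula}. If $i$ is not a loop, then
\[
(1-\gamma_h)\sum_k p_{i,k}\,s_{i,k}\;\leq\;U_A(1)\;\leq\;N\cdot\OPT\,.
\]
\end{lemma}

\begin{proof}
Let $f(\alpha):=\Ex[Y_i(\alpha)]$. By~\eqref{eq:grade}, and since $Y_i=0$ when $\tau_i=0$, we have $f(\alpha)=(\alpha\Ex[X_i]-c_i)^+$. So $f$ is continuous, convex and nonnegative, and $f'(\gamma_h)=\sum_kp_{i,k}s_{i,k}$. Hence
\[
(1-\gamma_h)f'(\gamma_h)\leq f(1)-f(\gamma_h)\leq f(1)\leq U_A(1)\,,
\]
where the last step follows from Lemma~\ref{lem:surrogate} and $\{i\}\in\mathcal I$. Next, $U_A(0)=0$ and $U_A$ is affine between consecutive critical values. By Lemma~\ref{lem:envelope},
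\[
U_A(1)=\sum_{g<N}(\gamma_{g+1}-\gamma_g)\,U_A'(\gamma_g)\leq\sum_{g<N}(1-\gamma_g)\,U_A'(\gamma_g)=\sum_{g<N}U_P(\gamma_g)\,,
\]
which is at most $N\cdot\OPT$.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:fpras}]
Let $\varepsilon:=\psi/(2+2\psi)$ and $\eta:=\varepsilon/(nN)$. Run the algorithm from the proof of Theorem~\ref{thm:to-upm}. Answer each UPM call by drawing $\lceil\eta^{-2}\ln(2nmN/\delta)\rceil$ independent samples of its random set, and returning the fraction of samples that do not span the special element. By Hoeffding's inequality and the union bound, with probability at least $1-\delta$ all answers have additive error at most $\eta$. Assume that this happens.

If the special element is a loop, the answer is $0$ and has no error. So Lemma~\ref{lem:weights} gives
\[
|u_h-U_P(\gamma_h)|\leq\eta\cdot n\cdot N\cdot\OPT=\varepsilon\,\OPT\qquad\text{for all }h<N\,.
\]
For an index $h$ maximizing $u_h$ we then have $|u_h-\OPT|\leq\varepsilon\,\OPT$. Hence both $U_P(\gamma_h)$ and $u_h/(1+\varepsilon)$ lie between $(1-2\varepsilon)\OPT=\OPT/(1+\psi)$ and $\OPT$. We output the contract $\gamma_h$ and the number $u_h/(1+\varepsilon)$.
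\qed\end{proof}

\subsection{No Approximation-Preserving Reduction from UPM}

\begin{lemma}\label{lem:upm-hard}
Fix $K\geq 1$. No randomized algorithm making polynomially many independence queries outputs, on every UPM instance, a number in $[\rho/K,\,K\rho]$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $|E|=2d+1$ and $e\in E$. Let $p_i:=1-q$ for all $i\neq e$, where $q:=16^{-d}$. This input has size polynomial in $d$. Let $\mathcal M_0$ be the uniform matroid of rank $d$ on $E$. For $H\subseteq E\setminus\{e\}$ with $|H|=d$, let $\mathcal M_H$ be the matroid whose independent sets are all sets of size at most $d$ except $H$. Denote the answers to UPM on these matroids by $\rho_0$ and $\rho_H$.

In $\mathcal M_0$, the set $T$ fails to span $e$ only if it misses at least $d+1$ of the other $2d$ elements. So $\rho_0\leq 4^dq^{d+1}$. In $\mathcal M_H$, the set $H$ has rank $d-1$ and does not span $e$. So
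\[
\rho_H\geq\Pr[T=H]=(1-q)^dq^d\geq 2^{-d}q^d\geq 2^d\rho_0\,.
\]
Suppose that an algorithm as in the statement makes at most $Q(d)$ queries on these instances, for a polynomial $Q$. Take $d$ so large that $2^d>K^2$ and $\binom{2d}{d}>3Q(d)$. On $\mathcal M_0$, the output is at most $K\rho_0$ with probability at least $2/3$, and by averaging some set $H$ is queried with probability less than $1/3$. With the same random bits, the runs on $\mathcal M_0$ and on $\mathcal M_H$ coincide unless $H$ is queried. So on $\mathcal M_H$ the output is at most $K\rho_0<\rho_H/K$ with probability more than $1/3$, a contradiction.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:no-reduction}]
Suppose that such an algorithm exists. Answer its OLCPM calls using Theorem~\ref{thm:fpras}, repeating the earlier answer if a call is repeated. There are polynomially many calls, so we can choose an inverse polynomial $\delta$ such that all answers are valid with probability at least $11/12$. An independence query to a matroid obtained from $\mathcal M$ by adding parallel elements takes at most one query to $\mathcal M$. Thus, with polynomially many queries to $\mathcal M$, we obtain a number in $[\rho/K,\,K\rho]$ with probability at least $3/4-1/12=2/3$. This contradicts Lemma~\ref{lem:upm-hard}.
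\qed\end{proof}

\begin{remark}
Let us locate the step that fails in~\cite[Section~5.1]{PSX}. The construction there applies to UPM instances on $n$ elements in which every $p_i$ is at most $\delta$, where, in the notation of that paper,
\[
\delta\,\frac{1/\varepsilon^{n}-1}{\varepsilon^2(1/\varepsilon-1)}<\beta\leq 1\qquad\text{and}\qquad\varepsilon<\frac12\,.
\]
This forces $\delta<2^{-(n+1)}$. Then $T$ is empty with probability at least $3/4$, and so $\rho=0$ or $\rho\geq 3/4$. The preprocessing step lowers the probabilities by splitting elements into parallel copies, but it also increases $n$, and it preserves $\rho$ when all $p_i<1$. So it cannot bring such an instance with, say, $\rho=1/2$ into the required form. The proof of the exact reduction in~\cite{PSX} relies on the same step; by Theorem~\ref{thm:from-upm}, that statement is nevertheless true.
\end{remark}

\end{document}
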